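# A Short Proof of the Trajectory Formula for Learning Near Singularities in Layered Networks

Claude

*Autonomous unpublished manuscript*

**When two hidden units of a layered network nearly coincide, the reduced equations of gradient learning follow a family of curves whose form does not depend on the activation function. This is the main theorem of Wei, Zhang, Cousseau, Ozeki, and Amari (2008). We prove it in a few lines from the original learning equations. Both units respond to one scalar potential, whose value and gradient vanish at the optimal merged unit, and the curves can be read off from its quadratic term. The proof needs neither an expansion of the network output nor a transformation of the gradient system. We also calculate a term that the reduction omits, which shows that the theorem does not extend to the unreduced equations.**

## 1 Introduction

Multilayer perceptrons (MLPs) and radial basis function (RBF) networks compute weighted sums of hidden units of a single kind. Such a network behaves like a smaller one when two units have the same parameters (an overlap singularity) or when an output weight is zero (an elimination singularity). At these places the parameters cannot be identified (Sussmann, 1992), and the Fisher information matrix is singular (Fukumizu, 1996).

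Singularities also slow down learning. Saad and Solla (1995) traced plateaus to the symmetry among hidden units. Fukumizu and Amari (2000) showed that duplicating a unit of an optimal smaller network produces a line of critical points, and they determined its stability. Amari, Park, and Ozeki (2006) calculated trajectories near such a line for a gaussian mixture. Wei et al. (2008, theorem 2) then obtained one formula for all smooth activation functions,

$$
\frac12\mathbf u^T\mathbf u=\frac{2w^{*2}}{3}\log\frac{(z^2+3)^2}{|z|}+C, \tag{1.1}
$$

where $\mathbf u$ is the separation of the two units, $z$ is the relative difference of their output weights, and $w^*$ is the optimal total weight. Later studies include Amari, Ozeki, Karakida, Yoshida, and Okada (2018) on MLPs and the natural gradient, Guo et al. (2018) on RBF networks, and the center manifold analysis of Tsutsui (2020).

We know of no earlier derivation of equation 1.1 that is simpler than the original one. That derivation rewrites the model in new coordinates, expands its output to third order, and differentiates the expansion with respect to five groups of variables. It then multiplies the gradient by $\mathbf T\mathbf T^T$, where $\mathbf T$ is the Jacobian of the coordinate change, and sorts the resulting terms by order. This letter replaces all of these steps by evaluating one quadratic form and its gradient at two points. The factor $z(z^2+3)$ that produces the logarithm appears as a difference of two cubes.

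The ingredients are known. The variables $\mathbf u$ and $z$ come from the work of Fukumizu and Amari (2000), Amari et al. (2006), and Wei et al. (2008). Treating hidden units as particles in a common potential is standard in mean field theory (Chizat & Bach, 2018; Mei, Montanari, & Nguyen, 2018). The Hessian of this potential is, up to a scalar, the matrix in the stability criterion of Fukumizu and Amari and the splitting matrix of Liu, Wu, and Wang (2019). Huang, Pang, Wang, and Lin (2026) use the same potential, with the residual held fixed, to study attraction to coincident ReLU units. Our contribution is to use it to obtain the trajectories.

Equation 1.1 concerns the learning equations projected on the variables $(\mathbf u,z)$ and reduced near the singularity (Wei et al., 2008, equations 3.6 and 3.7 and remark 1). We prove it in this same sense, for any teacher and any number of units, and we derive the reduced equations along the way.

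Section 2 fixes the setting. Section 3 gives the proof and then discusses the direction of the flow. Section 4, which the proof does not use, compares the reduced and unreduced equations. Section 5 concludes.

## 2 Learning in Hierarchical Networks

**2.1 Model and Averaged Learning Equations.** The student network is

$$
f(\mathbf x)=\sum_{i=1}^k w_i\phi(\mathbf x,\mathbf J_i),\qquad \mathbf J_i\in R^m, \tag{2.1}
$$

and the teacher is a function $f_0$. Brackets $\langle\cdot\rangle$ denote the average over the input distribution $p_0$. We assume that $f_0\in L^2(p_0)$ and that $\mathbf J\mapsto\phi(\cdot,\mathbf J)$ is three times continuously differentiable as a map into $L^2(p_0)$. This holds, for example, for gaussian RBF, tanh, and error function units with gaussian inputs.

Averaged learning is the gradient flow of $\frac12\langle(f_0-f)^2\rangle$. Independent output noise of zero mean only adds a constant to this loss, and we absorb the learning rate into time. For a residual $e\in L^2(p_0)$, define the potential

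$$
\Phi_e(\mathbf J)=\langle e(\mathbf x)\,\phi(\mathbf x,\mathbf J)\rangle. \tag{2.2}
$$

By the chain rule, the averaged learning equations are

$$
\dot w_i=\Phi_e(\mathbf J_i),\qquad \dot{\mathbf J}_i=w_i\nabla\Phi_e(\mathbf J_i), \tag{2.3}
$$

with $e=f_0-f$.

**2.2 The Singular Region.** Let $f^*$ be a best approximation of the teacher by $k-1$ units (any critical point of the loss will do), and put $e^*=f_0-f^*$. Choose one of its units, $(\mathbf v^*,w^*)$. We need $w^*\ne0$ for $z$ below to be defined. This unit is at rest under equation 2.3, so $e=e^*$ satisfies

$$
\Phi_e(\mathbf v^*)=0,\qquad \nabla\Phi_e(\mathbf v^*)=\mathbf 0. \tag{2.4}
$$

Now split the chosen unit into two units $a$ and $b$, and put

$$
\mathbf u=\mathbf J_b-\mathbf J_a,\qquad z=\frac{w_a-w_b}{w_a+w_b},\qquad h=\frac12\mathbf u^T\mathbf u. \tag{2.5}
$$

Let $\mathcal S^*$ be the set of parameters for which the pair has total weight $w^*$ and weighted mean $\mathbf v^*$, and the other units are those of $f^*$. With $\alpha=(1+z)/2$ and $\beta=(1-z)/2$, its points are given by

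$$
w_a=\alpha w^*,\quad w_b=\beta w^*,\quad \mathbf J_a=\mathbf v^*-\beta\mathbf u,\quad \mathbf J_b=\mathbf v^*+\alpha\mathbf u. \tag{2.6}
$$

Inside $\mathcal S^*$ lie the overlap singularity $\mathcal R_1^*=\{\mathbf u=\mathbf 0\}$ and the elimination singularity $\mathcal R_2^*=\{z=\pm1\}$. We write $O(\mathbf u^j)$ for a term bounded by a constant times $\|\mathbf u\|^j$ for small $\mathbf u$, locally uniformly in $z$.

**2.3 The Reduced Equations.** The trajectories near $\mathcal R_1^*$ are defined by applying three conventions to equation 2.3:

1. **Projection.** The velocities are evaluated on $\mathcal S^*$, and only those of $\mathbf u$ and $z$ are followed.
2. **Stationarity.** The residual is taken to satisfy equation 2.4 also when $\mathbf u\neq\mathbf 0$. The basic choice is $e=e^*$. We allow any residual that satisfies equation 2.4 and depends continuously on $(\mathbf u,z)$.
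3. **Truncation.** The potential $\Phi_e$ is replaced by its Taylor polynomial of degree two at $\mathbf v^*$. By Taylor's theorem, this discards $O(\mathbf u^2)$ from $\dot{\mathbf u}$ and $O(\mathbf u^3)$ from $\dot z$.

We call the result the reduced equations. For $e=e^*$, they are exactly the equations integrated by Wei et al. (2008), as remark 1 verifies.

## 3 Dynamics of Learning

**3.1 Trajectories Near the Overlap Singularity.** Put $\mathbf A=\nabla^2\Phi_e(\mathbf v^*)$ and $q=\mathbf u^T\mathbf A\mathbf u$. By equation 2.4, the truncated potential at $\mathbf v^*+\mathbf p$ is $\frac12\mathbf p^T\mathbf A\mathbf p$, with gradient $\mathbf A\mathbf p$. The two units sit at $\mathbf p=-\beta\mathbf u$ and $\mathbf p=\alpha\mathbf u$, so equation 2.3 reads

$$
\dot w_a=\tfrac12\beta^2q,\qquad \dot w_b=\tfrac12\alpha^2q,\qquad \dot{\mathbf J}_b=-\dot{\mathbf J}_a=\alpha\beta w^*\mathbf A\mathbf u. \tag{3.1}
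$$

Differentiating equation 2.5 gives the reduced equations,

$$
\dot{\mathbf u}=2\alpha\beta w^*\mathbf A\mathbf u=\frac{w^*}{2}(1-z^2)\mathbf A\mathbf u, \tag{3.2}
$$

$$
\dot z=\frac{2(\beta\dot w_a-\alpha\dot w_b)}{w^*}=\frac{\beta^3-\alpha^3}{w^*}\,q=-\frac{z(z^2+3)}{4w^*}\,q. \tag{3.3}
$$

Along a solution, $\dot z$ is $z$ times a continuous function of time. Hence $z$ either vanishes identically or never vanishes. In the latter case, put

$$
F(z)=\frac{2w^{*2}}{3}\log\frac{(z^2+3)^2}{|z|},\qquad\text{so that}\qquad F'(z)=\frac{2w^{*2}(z^2-1)}{z(z^2+3)}. \tag{3.4}
$$

Then

$$
F'(z)\,\dot z=\frac{w^*}{2}(1-z^2)\,q=\mathbf u^T\dot{\mathbf u}=\dot h. \tag{3.5}
$$

Thus $h-F(z)$ is constant, which proves the theorem.

**Theorem 1** (Wei et al., 2008, theorem 2). *Every trajectory of the reduced learning equations near $\mathcal R_1^*$ with $z^{(0)}\ne0$ satisfies*

$$
\frac12\mathbf u^T\mathbf u=\frac{2w^{*2}}{3}\log\frac{(z^2+3)^2}{|z|}+C, \tag{3.6}
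$$

*where the constant $C$ is determined by the initial point $(\mathbf u^{(0)},z^{(0)})$. A trajectory with $z^{(0)}=0$ stays in $z=0$.*

The derivative of $F(z)-w^{*2}\log(|z|+1/|z|)$ is

$$
\frac{w^{*2}(z^2-1)^2}{z(z^2+1)(z^2+3)},
$$

which has double zeros at $z=\pm1$. This gives corollary 1 of Wei et al. (2008), with an error term.

**Corollary 1.** *Near $\mathcal R_1^*\cap\mathcal R_2^*$, the same trajectories satisfy*

$$
h=w^{*2}\log\left(|z|+\frac1{|z|}\right)+C'+O\!\left(\big||z|-1\big|^3\right) \tag{3.7}
$$

*for a constant $C'$.*

**Remark 1.** For $e=e^*$, the matrix $\mathbf H$ of Wei et al. (2008, equation 2.54) is $w^*\mathbf A/4$. Equations 3.2 and 3.3 then become

$$
\dot{\mathbf u}=2(1-z^2)\mathbf H\mathbf u,\qquad \dot z=-\frac{z(1-z^2)+2z(1+z^2)}{w^{*2}}\,\mathbf u^T\mathbf H\mathbf u,
$$

which are their equations 3.6 and 3.7.

**Remark 2.** We never divided by $q$, $\dot z$, or $1-z^2$. The theorem therefore covers indefinite and singular $\mathbf A$, turning points of $z$, and crossings of $\mathcal R_2^*$.

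**Remark 3.** The proof uses only equations 2.3 and 2.4 and the smoothness of the potential. For another loss $l$, one takes $e=-\partial l/\partial f$. For a gaussian mixture with the logarithmic loss, one also subtracts from the potential the Lagrange multiplier of the constraint $\sum_i w_i=1$. Equation 2.4 then holds when the residual and the multiplier take their values at an optimum with positive weights.

**3.2 Direction of Flow: General Case.** For $e=e^*$, equation 3.5 gives $\dot h=2(1-z^2)\mathbf u^T\mathbf H\mathbf u$. If $\mathbf H$ is negative definite, the two units approach each other where $z^2<1$ and separate where $z^2>1$. If $\mathbf H$ is positive definite, the two regions exchange roles. This agrees with the stability criterion of Fukumizu and Amari (2000).

**3.3 Direction of Flow: Redundant Case.** If the teacher lies on the singularity, then $f_0=f^*$ and $e^*=0$. With the choice $e=e^*$, every solution is constant and theorem 1 holds trivially. The freedom in convention 2 gives a nontrivial statement as well.

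Let $P$ be the orthogonal projection of $L^2(p_0)$ onto the orthogonal complement of the parameter derivatives of the $(k-1)$-unit model at $f^*$. Take $e=P(f_0-f)$, the residual left after a linearized refit of that model. It satisfies equation 2.4, so theorem 1 applies.

To find the direction of flow, put $\phi_{\mathbf{uu}}=\mathbf u^T\nabla^2\phi(\cdot,\mathbf v^*)\mathbf u$. On $\mathcal S^*$, Taylor's theorem in $L^2(p_0)$ gives

$$
\begin{aligned}
f-f^*&=w^*\left[\alpha\phi(\cdot,\mathbf v^*-\beta\mathbf u)+\beta\phi(\cdot,\mathbf v^*+\alpha\mathbf u)-\phi(\cdot,\mathbf v^*)\right]\\
&=\frac{w^*}{8}(1-z^2)\phi_{\mathbf{uu}}+O(\mathbf u^3).
\end{aligned} \tag{3.8}
$$

Write $N=\langle(P\phi_{\mathbf{uu}})^2\rangle$, a nonnegative quartic form in $\mathbf u$. Then $q=\langle e\,\phi_{\mathbf{uu}}\rangle=-\frac18w^*(1-z^2)N+O(\mathbf u^5)$, and the reduced equations give

$$
\dot h=-\frac{w^{*2}}{16}(1-z^2)^2N+O(\mathbf u^5),\qquad
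\dot z=\frac1{32}z(1-z^2)(z^2+3)N+O(\mathbf u^5). \tag{3.9}
$$

Where the leading terms do not vanish, they decrease $h$ and move $|z|$ toward 1. Every point of $\mathcal R_1^*\cup\mathcal R_2^*$ is at rest, because $e=0$ there. This is the picture described in section 3.2 of Wei et al. (2008).

## 4 Comparison with the Unreduced Equations

One may ask whether equation 3.6 also holds for exact solutions of equation 2.3, at least to leading order. To answer this, we calculate the exact rate of change of $h-F(z)$ at a point of $\mathcal S^*$ with $z\neq0$.

The velocities in equation 2.3 are linear in $e$, and the exact residual is $e^*-(f-f^*)$. By section 3.1 and the truncation bounds in section 2.3, the part $e^*$ contributes $O(\mathbf u^3)$ to $\dot h-F'(z)\dot z$.

For the other part, put $K(\mathbf u)=\langle\phi(\cdot,\mathbf v^*)\,\phi_{\mathbf{uu}}\rangle$ and use equation 3.8, which holds for any teacher. This part contributes $O(\mathbf u^2)$ to $\dot{\mathbf J}_a$ and $\dot{\mathbf J}_b$, and hence $O(\mathbf u^3)$ to $\dot h$. To each of $\dot w_a$ and $\dot w_b$ it contributes

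$$
-\frac{w^*}{8}(1-z^2)K(\mathbf u)+O(\mathbf u^3).
$$

Since $\beta-\alpha=-z$, the first equality in equation 3.3 shows that it contributes $\frac14z(1-z^2)K(\mathbf u)+O(\mathbf u^3)$ to $\dot z$. Multiplying by $-F'(z)$ proves the following.

**Proposition 1.** *At a point of $\mathcal S^*$ with $z\ne0$, the unreduced learning equations give*

$$
\frac{d}{dt}\big[h-F(z)\big]=\frac{w^{*2}(1-z^2)^2}{2(z^2+3)}\,K(\mathbf u)+O(\mathbf u^3). \tag{4.1}
$$

For an MLP with $\phi(\mathbf x,\mathbf J)=\tanh(\mathbf J^T\mathbf x)$, standard gaussian inputs, and $\mathbf v^*\ne\mathbf 0$, the quadratic form

$$
K(\mathbf u)=-2\left\langle\tanh^2(\mathbf v^{*T}\mathbf x)\,\operatorname{sech}^2(\mathbf v^{*T}\mathbf x)\,(\mathbf u^T\mathbf x)^2\right\rangle \tag{4.2}
$$

is negative definite. For $z\neq0,\pm1$, the drift in equation 4.1 is then of order exactly $\|\mathbf u\|^2$, the order retained in equation 3.5. So equation 3.6 is false in general for the unreduced equations, and the restriction of theorem 1 to the reduced equations is necessary.

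In Wei et al. (2008), the term containing $K$ is dropped between their equations 2.38 and 3.3, where stationarity at $\mathbf u=\mathbf 0$ is used at $\mathbf u\ne\mathbf 0$. Our convention 2 makes that step explicit. The coefficient of $K$ in equation 4.1 has a double zero on the elimination singularity, which is where they apply the trajectory formula to near-singularity plateaus.

## 5 Conclusion

The trajectories of the reduced equations are universal because the potential has no constant or linear term at an optimal unit. The activation function and the teacher then enter $\dot h$ and $\dot z$ only through $w^*$ and the common factor $q$. That factor sets the speed and direction of motion but has no effect on the curve.

For the unreduced equations, proposition 1 gives the instantaneous deviation from these curves on $\mathcal S^*$. We have not estimated the deviation over long times, which also depends on the motion away from $\mathcal S^*$. The center manifold approach of Tsutsui (2020) is a natural setting for that question.
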